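# A Short Convergence Proof for a Distributed Momentum Algorithm with Uncoordinated Time-Varying Step-Sizes in an Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm UGNH of Lü, Xiong, Zhou and Guan minimizes an average of local objective functions over a connected undirected network. It uses Nesterov and Heavy-ball momentum, with step-sizes and momentum coefficients that vary across agents and over time. For smooth convex local functions, at least one of them strongly convex, their main theorem bounds four errors by a linear system of inequalities. It also shows that the system matrix has spectral radius below one under explicit bounds on the step-sizes, their ratio and the momentum coefficients. The original proof rests on seven lemmas. We give a short, self-contained proof of the same theorem, with the same matrix and parameter ranges, in every dimension. Writing gradient differences through secant matrices makes the four errors satisfy one exact linear recursion, and the inequalities follow by taking the norms of its blocks. Second derivatives are not assumed.

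**Keywords:** distributed convex optimization; momentum; uncoordinated step-sizes; secant matrix; linear convergence

## 1. Introduction

Many tasks in sensor networks, control and machine learning require a group of agents to minimize the average of their private objective functions while communicating only with neighbors. As algorithms for this problem have gained features such as momentum and locally chosen step-sizes, their convergence proofs have grown longer. This article shortens one such proof without weakening its conclusion.

**Literature Review:** Distributed gradient descent [1] generally needs diminishing step-sizes to reach the exact solution. EXTRA [2] and gradient tracking [3,4] converge linearly on smooth, strongly convex problems with a suitable constant step-size, and Jakovetić [5] unified them in a primal-dual method, here called UG. Uncoordinated step-sizes were studied in [6] and were also allowed to vary with time in [7,8]. Xin and Khan [9] added Heavy-ball momentum to gradient tracking and analyzed it through four coupled inequalities. A related method with Nesterov momentum appears in [10]. Lü, Xiong, Zhou and Guan [11] equipped UG with both kinds of momentum and with uncoordinated time-varying parameters. They named the result UGNH, and Theorem 1 of [11] is its convergence theorem.

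**Motivations:** The only proof of that theorem known to us is the original one. It quotes three lemmas and then proves four more, one for each error. The hardest of these treats the network average. It compares the averaged update with a centralized gradient step of length $\alpha_{\max}$ and then bounds the correction terms that this comparison creates.

We avoid the comparison by using a known device: a difference of gradients equals a symmetric *secant matrix* applied to the difference of the arguments. For twice differentiable functions, Jakovetić ([5], Lemma 3) used it to write an exact primal-dual error recursion for UG, which is the closest antecedent of our Lemma 2. The device also appears in [7,8]. Those papers have no momentum, and for the network average they still split the step-sizes into a reference value and deviations. Larsson and Michelusi [12] state the secant representation without second derivatives, as the mean Hessian theorem, and apply it to distributed gradient descent. Comparing a partitioned matrix with its block norms is classical [13]. So is the use of a positive test vector [14], which enters the present setting through [9,11].

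**Statement of Contributions:** The algorithm and the theorem are those of [11]. Our contribution is the proof, under the same Assumptions 1–3.

- We show that the four errors of UGNH obey one exact linear recursion whose block norms are bounded by the entries of the matrix in [11]. This replaces the four separate estimates.
- We keep the unequal step-sizes inside the network average. The contraction then comes from the eigenvalues of one symmetric matrix, with no comparison to a centralized gradient step.
- The proof covers every dimension, whereas [11] writes out the scalar case. It uses none of the lemmas of [11].

**Organization:** Section 2 gives the problem and the assumptions, and Section 3 recalls the algorithm. Section 4 contains the proof. Section 5 compares it with the original, and Section 6 concludes.

**Basic Notation:** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\rho(\cdot)$ the spectral radius, $1_n$ the all-ones vector and $\otimes$ the Kronecker product. Vector inequalities are entrywise, and $\preceq$ is the semidefinite order. A vector $x\in\mathbb R^{nm}$ stacks $x_1,\dots,x_n\in\mathbb R^m$. An $n\times n$ matrix $M$ acts on such vectors as $M\otimes I_m$, which we also write as $M$.

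## 2. Preliminaries

### 2.1. Problem Formulation

A network of $n\ge2$ agents is to solve

$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. For $x\in\mathbb R^{nm}$, the vector $\nabla F(x)$ stacks the gradients $\nabla f_i(x_i)$.

### 2.2. Assumptions

**Assumption 1.** *The agents are the vertices of a connected, undirected, simple graph.*

**Assumption 2.** *The weight matrix $P=\{p_{ij}\}$ is symmetric and doubly stochastic. Its entry $p_{ij}$ is positive if $i=j$ or if $i$ and $j$ are adjacent, and is zero otherwise.*

**Assumption 3.** *Each $f_i$ is differentiable, and there are constants $\psi_i>0$ and $\mu_i\ge0$, with $\sum_i\mu_i>0$, such that for all $x,y\in\mathbb R^m$,*

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\psi_i\|x-y\|,\qquad f_i(y)\ge f_i(x)+\nabla f_i(x)^T(y-x)+\frac{\mu_i}{2}\|y-x\|^2 .$$

**Remark 1.** The last inequality is the standard definition of strong convexity, which is misprinted in [11]. Put $\bar\mu=\frac1n\sum_i\mu_i$, $\bar\psi=\frac1n\sum_i\psi_i$ and $\psi=\max_i\psi_i$, so that $0<\bar\mu\le\bar\psi\le\psi$. Since $f$ is strongly convex, (1) has a unique solution $\tilde x^*$. We write $x^*=1_n\otimes\tilde x^*$ and $z^*=-\nabla F(x^*)$.

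## 3. Algorithm Development

Let $L=I-P$, and let $K$ be a symmetric $n\times n$ matrix having $1_n$ as an eigenvector. At iteration $t$, agent $i$ chooses a step-size $\alpha_i^t>0$ and a momentum coefficient $\gamma_i^t\ge0$, both bounded in $t$. Let $\Gamma_\alpha^t$ and $\Gamma_\gamma^t$ be the diagonal matrices of these numbers. UGNH ([11], Equations (16)–(18)) is the iteration

$$x^{t+1}=Py^t-\Gamma_\alpha^t\big(\nabla F(y^t)+z^t\big)+\Gamma_\gamma^t(x^t-x^{t-1}),\tag{2}$$

$$y^{t+1}=x^{t+1}+\Gamma_\gamma^t(x^{t+1}-x^t),\tag{3}$$

$$z^{t+1}=z^t-L\big(\nabla F(y^t)+z^t-Ky^t\big),\tag{4}$$

with $z^0=0$ and arbitrary $x^{-1},x^0,y^0$. The last term of (2) is the Heavy-ball term, and (3) is the Nesterov extrapolation. Without momentum and with one constant step-size, these are the updates of UG.

## 4. Convergence Analysis

Let $J=\frac1n1_n1_n^T$ and $Q=I-J$. Then $JP=J$ and $\|P\|=\|J\|=1$. We use the constants of [11]:

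$$a=\|P-J\|,\qquad b=\|Q\|,\qquad c=\|L\|,\qquad d=\|L\|(\psi+\|K\|),$$

$$\alpha=\sup_{i,t}\alpha_i^t,\qquad \alpha_{\min}=\inf_{i,t}\alpha_i^t,\qquad \xi=\alpha-\alpha_{\min},\qquad \gamma=\sup_{i,t}\gamma_i^t,$$

$$\zeta=\max\{|1-\bar\psi\alpha|,\ |1-\bar\mu\alpha|\}.$$

Our $\alpha,\xi,\gamma,\psi$ are written $\alpha_{\max},\xi_\alpha,\tilde\gamma,\tilde\psi$ there. Assumptions 1 and 2 give $b,c,d>0$ and the standard bound $a<1$.

### 4.1. Supporting Lemma

The following fact is known [12], and we prove it for completeness. For $m=1$ it only says that the difference quotients of $f_i'$ lie in $[\mu_i,\psi_i]$.

**Lemma 1.** *Under Assumption 3, for any $x,y\in\mathbb R^m$ there is a symmetric matrix $S$ with $\mu_iI\preceq S\preceq\psi_iI$ and $\nabla f_i(y)-\nabla f_i(x)=S(y-x)$.*

**Proof of Lemma 1.** If $f_i$ is $C^2$, take $S=\int_0^1\nabla^2f_i(x+s(y-x))\,ds$. Otherwise, convolve $f_i$ with a smooth probability density supported in the ball of radius $1/k$ about the origin. The result is smooth and, as an average of translates of $f_i$, has the same constants $\mu_i,\psi_i$. It therefore yields a matrix $S_k$ with $\mu_iI\preceq S_k\preceq\psi_iI$. Its gradient is within $\psi_i/k$ of $\nabla f_i$, so any limit point of the bounded sequence $(S_k)$ serves as $S$. □

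### 4.2. Main Results

The four errors considered in [11] are

$$\Xi_1^t=Q(x^t-x^*),\qquad \Xi_2^t=J(x^t-x^*),\qquad \Xi_3^t=x^t-x^{t-1},\qquad \Xi_4^t=z^t-z^* .$$

Fix $t\ge1$. Lemma 1 provides a block diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_n)$ with symmetric blocks such that

$$\nabla F(y^t)-\nabla F(x^*)=D(y^t-x^*),\qquad \mu_iI\preceq D_i\preceq\psi_iI .\tag{5}$$

Suppressing the dependence on $t$, write

$$A=\Gamma_\alpha^t,\qquad G=\Gamma_\gamma^t,\qquad G'=\Gamma_\gamma^{t-1},\qquad B=P-AD,\qquad E=L(K-D).$$

**Lemma 2.** *Under Assumptions 1–3, for every $t\ge1$,*

$$\begin{bmatrix}\Xi_1^{t+1}\\ \Xi_2^{t+1}\\ \Xi_3^{t+1}\\ \Xi_4^{t+1}\end{bmatrix}
=\begin{bmatrix}
QB&-QAD&QBG'+QG&-QA\\
-JAD&JBJ&JBG'+JG&J(\alpha I-A)\\
B-I&-AD&BG'+G&-A\\
E&E&EG'&P-J
\end{bmatrix}
\begin{bmatrix}\Xi_1^{t}\\ \Xi_2^{t}\\ \Xi_3^{t}\\ \Xi_4^{t}\end{bmatrix}.\tag{6}$$

**Proof of Lemma 2.** Put $u=y^t-x^*$. By (3) and (5),

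$$u=\Xi_1^t+\Xi_2^t+G'\Xi_3^t,\qquad \nabla F(y^t)+z^t=Du+\Xi_4^t .$$

Since $Px^*=x^*$ and $LKx^*=0$, the updates (2) and (4) become

$$x^{t+1}-x^*=Bu+G\Xi_3^t-A\Xi_4^t,\qquad \Xi_4^{t+1}=Eu+P\Xi_4^t .\tag{7}$$

Rows 1, 2 and 3 of (6) come from the first equation by multiplying by $Q$, multiplying by $J$, and subtracting $x^t-x^*=\Xi_1^t+\Xi_2^t$, respectively. Row 4 is the second equation. The entries have been simplified with

$$J\Xi_1^t=0,\qquad P\Xi_2^t=J\Xi_2^t=\Xi_2^t,\qquad J\Xi_4^t=0 .$$

The last identity holds because $JL=0$ and $z^0=0$ give $Jz^t=0$, while $\nabla f(\tilde x^*)=0$ gives $Jz^*=0$. □

We now state the theorem. The abbreviations $h_k$, $r_k$ and $\sigma$ only collect terms: conditions (9), (10), (11) and (12) are conditions (39), (36), (37) and (38) of [11], respectively.

**Theorem 1** ([11], Theorem 1). *Let Assumptions 1–3 hold, let the iterates be generated by (2)–(4), and put $v^t=[\|\Xi_1^t\|,\|\Xi_2^t\|,\|\Xi_3^t\|,\|\Xi_4^t\|]^T$.*

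*(i) For all $t\ge1$ we have $v^{t+1}\le\mathbb Hv^t$, where*

$$\mathbb H=\begin{bmatrix}
a+b\alpha\psi&b\alpha\psi&\gamma h_1&b\alpha\\
\alpha\psi+\xi\psi&\zeta+\xi\psi&\gamma h_2&\xi\\
c+\alpha\psi&\alpha\psi&\gamma h_3&\alpha\\
d&d&\gamma h_4&a
\end{bmatrix},\qquad
\begin{bmatrix}h_1\\h_2\\h_3\\h_4\end{bmatrix}=
\begin{bmatrix}a+b+b\alpha\psi\\2+\alpha\psi+\xi\psi\\2+\alpha\psi\\d\end{bmatrix}.\tag{8}$$

*(ii) Let $\varepsilon\in\mathbb R^4$ be a positive vector with*

$$\varepsilon_1<\frac{\bar\mu\varepsilon_2}{\psi},\qquad \varepsilon_3>c\varepsilon_1,\qquad \varepsilon_4>\frac{d(\varepsilon_1+\varepsilon_2)}{1-a}.\tag{9}$$

*Put $\sigma=\psi\varepsilon_1+\psi\varepsilon_2+\varepsilon_4$ and*

$$\begin{aligned}
r_1&=(1-a)\varepsilon_1-b\alpha\sigma,& r_2&=\alpha(\bar\mu\varepsilon_2-\psi\varepsilon_1)-\xi\sigma,\\
r_3&=\varepsilon_3-c\varepsilon_1-\alpha\sigma,& r_4&=(1-a)\varepsilon_4-d(\varepsilon_1+\varepsilon_2).
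\end{aligned}$$

*Suppose that*

$$\alpha<\min\left\{\frac{(1-a)\varepsilon_1}{b\sigma},\ \frac{\varepsilon_3-c\varepsilon_1}{\sigma},\ \frac1\psi\right\},\tag{10}$$

$$\gamma<\min_{1\le k\le4}\frac{r_k}{h_k\varepsilon_3},\tag{11}$$

$$1\le\frac{\alpha}{\alpha_{\min}}<\frac{\sigma}{\sigma+\psi\varepsilon_1-\bar\mu\varepsilon_2}.\tag{12}$$

*Then $\rho(\mathbb H)<1$, and $x^t$ converges to $x^*$ at a linear rate.*

**Proof of Theorem 1.** (i) By the triangle inequality, it suffices to show that each block in (6) has norm at most the corresponding entry of $\mathbb H$. The definitions give

$$\|A\|\le\alpha,\qquad \|\alpha I-A\|\le\xi,\qquad \|G\|,\|G'\|\le\gamma,\qquad \|D\|\le\psi,\qquad \|E\|\le d,$$

and hence, as $QP=P-J$,

$$\|B\|\le1+\alpha\psi,\qquad \|QB\|\le a+b\alpha\psi,\qquad \|B-I\|\le c+\alpha\psi .$$

These bounds settle every block except

$$JBJ=\tfrac1n1_n1_n^T\otimes(I_m-W),\qquad W=\frac1n\sum_{i=1}^n\alpha_i^tD_i .$$

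By (5), $W$ is symmetric with eigenvalues in $[\alpha_{\min}\bar\mu,\ \alpha\bar\psi]$. Therefore

$$\|JBJ\|\le\max\{1-\alpha_{\min}\bar\mu,\ \alpha\bar\psi-1\}\le\zeta+\xi\bar\mu\le\zeta+\xi\psi .\tag{13}$$

(ii) Since $\alpha<1/\psi$, we have $\zeta=1-\bar\mu\alpha$. Multiplying out row $k$ of (8) and using (11) gives

$$\varepsilon_k-(\mathbb H\varepsilon)_k=r_k-\gamma h_k\varepsilon_3>0,\qquad k=1,\dots,4 .\tag{14}$$

Thus $\theta=\max_k(\mathbb H\varepsilon)_k/\varepsilon_k<1$. Give $\mathbb C^4$ the norm $\|w\|_\varepsilon=\max_k|w_k|/\varepsilon_k$. As $\mathbb H$ is non-negative, $\|\mathbb Hw\|_\varepsilon\le\theta\|w\|_\varepsilon$ for every $w$, so $\rho(\mathbb H)\le\theta<1$. By (i), also $\|v^{t+1}\|_\varepsilon\le\theta\|v^t\|_\varepsilon$, and so for all $t\ge1$,

$$\|x^t-x^*\|\le\|\Xi_1^t\|+\|\Xi_2^t\|\le(\varepsilon_1+\varepsilon_2)\,\|v^1\|_\varepsilon\,\theta^{t-1}.\qquad\square$$

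**Remark 2.** Requiring $\varepsilon$ to be positive loses nothing. The proof in [11] assumes it, although the statement there lists only $\varepsilon_2>0$. It also follows from the other conditions. Since $\varepsilon_3>c\varepsilon_1$, the second bound in (10) forces $\sigma>0$. The first bound then forces $\varepsilon_1>0$, and (9) gives $\varepsilon_3,\varepsilon_4>0$.

**Remark 3.** The proof of (ii) uses only $\varepsilon>0$, $\alpha<1/\psi$ and (11). The other conditions say that the $r_k$ are positive, so that (11) can be met. In particular, (12) is $r_2>0$ rearranged. For fixed $K$, admissible parameters are found by choosing $\varepsilon$, $\alpha$, $\alpha_{\min}$ and $\gamma$ in that order.

**Remark 4.** When $\alpha\psi\le1$, the same argument allows the second row of $\mathbb H$ to be lowered to

$$[\,\alpha\psi,\quad 1-\alpha_{\min}\bar\mu,\quad 2\gamma,\quad \xi/2\,].$$

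The first two entries come from (6) and (13). The third follows from $\|JB\|=\|J(I-AD)\|\le1$. For the fourth, $J\Xi_4^t=0$ lets us replace $\alpha I$ in (6) by $\frac12(\alpha+\alpha_{\min})I$.

## 5. Comparison with the Original Proof

The algorithm is unchanged, so we refer to [11] for numerical experiments and compare the two proofs instead.

| Task | Proof in [11] | Present proof |
|---|---|---|
| Handling the gradients | Lipschitz estimates within each of Lemmas 4–7 | One substitution, (5) |
| The four inequalities | Four derivations, Equations (19)–(34) there | Block norms of the identity (6) |
| Contraction of the average | Quoted gradient-descent lemma, with three added correction terms | Eigenvalues of $W$, in (13) |
| Spectral radius | Quoted matrix lemma and Equations (40)–(49) there | The identity (14) and a weighted norm |
| Dimension written out | $m=1$ | Every $m$ |

The spectral-radius step uses the same test vector as [11] and is only a more direct form of that argument. The change of method lies in part (i). Once (5) is substituted, the dynamics are linear and nothing has to be estimated until the last step. The unequal step-sizes need no separate treatment in the contracting block, because $\frac1n\sum_i\alpha_i^tD_i$ is symmetric and positive definite whether or not they agree. The only tool we add is Lemma 1, which is immediate in the scalar case written out in [11].

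## 6. Conclusions

Under Assumptions 1–3, the errors of UGNH satisfy an exact linear recursion, and the matrix of Lü, Xiong, Zhou and Guan bounds its block norms. Their parameter conditions make this matrix a contraction in a weighted maximum norm. These two facts prove their theorem in full. Like the original theorem, the result gives linear convergence for small step-sizes of limited spread and small momentum coefficients. It does not show that momentum improves the rate.
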